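\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{enumitem}

\newcommand{\At}{\mathsf{At}}
\newcommand{\bA}{\mathscr{A}}
\newcommand{\bB}{\mathscr{B}}
\newcommand{\bC}{\mathscr{C}}
\newcommand{\bD}{\mathscr{D}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\tr}[1]{\lVert #1\rVert}

\begin{document}

\title{Base-extension Semantics for $K$, $KT$, $K4$, and $S4$: Two Corrections and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Modal Base-extension Semantics: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Base-extension semantics explains validity by derivability in systems of atomic rules. Eckhardt and Pym extend it to modal logic by means of relations between such systems, and their main theorem identifies the resulting validities with the theorems of $K$, $KT$, $K4$, and $S4$. We give a short proof of this theorem from standard Kripke completeness. One truth lemma serves for both directions, and one explicit relation supplies the countermodels for all four logics. Two of the conditions on relations are taken in the form in which the original proof uses them: downward closure is required only from consistent bases, and a successor of a consistent base must be a successor of some maximally-consistent extension. We show that the theorem fails if either condition is instead taken as printed.

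\keywords{Modal logic \and Proof-theoretic semantics \and Base-extension semantics}
\end{abstract}

\section{Introduction}

Proof-theoretic semantics seeks to account for the logical operators by their role in inference. In base-extension semantics (B-eS), one starts from a set of atomic rules, called a base. An atom holds at a base if the rules derive it, and compound formulas are evaluated by looking at larger bases. Sandqvist \cite{Sandqvist2009} obtained classical logic in this way, and Makinson \cite{Makinson2014} explained the result by relating maximally-consistent bases to classical valuations.

Eckhardt and Pym \cite{EP} interpret $\square$ by a relation on bases. Their main result, \cite[Theorem 2]{EP}, says that validity in this semantics, Kripke validity, and theoremhood coincide for $K$, $KT$, $K4$, and $S4$. In one direction, they verify the rules and axioms of a proof system, with a separate analysis of double negation. In the other, they generate a relation from a Kripke model by closure rules that depend on the logic. Reflexivity takes three such rules and a lemma on bases with a unique maximally-consistent extension. Subsequent work treats $S5$ \cite{EPS5} and intuitionistic modal logics \cite{BP}, using different semantics.

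Our aim is a simpler proof of this theorem. We associate with each base the set of valuations that respect its rules. A relation on bases then induces a Kripke model on valuations, and a formula holds at a base exactly when it is true at all the associated valuations. So Kripke validity implies validity in B-eS, an implication whose direct proof is left for further research in \cite{EP}. For the converse, we place the canonical model among the valuations as an antichain and write down a relation on bases that induces it. Reflexivity comes down to the fact that an antichain with a least element is a singleton.

No axiom or rule has to be checked in B-eS, and no Lindenbaum construction on bases is needed. Nor are there separate inductions for monotonicity, \emph{ex falso}, or double negation. The only imported result is Kripke soundness and completeness, on which \cite{EP} also relies, in its canonical-model form.

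Several ideas are borrowed. The link between maximally-consistent bases and valuations is Makinson's. From \cite{EP} we take the treatment of these bases as worlds, their separation by fresh atoms, and the use of the leftover ones to secure reflexivity. Our truth lemma sharpens the observation, in the appendix of \cite{EP}, that a formula failing at a base fails at some maximally-consistent extension. Evaluating formulas on sets of worlds is familiar from possibility semantics, and our relation on bases is a variant of the relation in Holliday's powerset possibilization \cite{Holliday}. Coding formulas by atoms follows Sandqvist \cite{Sandqvist2015}.

One qualification is needed. Two conditions in \cite[Definition 11]{EP} are printed in one form and used in another, and the printed forms make the theorem false.\footnote{References to the wording and numbering of \cite{EP} are to the arXiv version.} We prove the theorem, for all four logics and all formulas, with the conditions as they are used.

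Sections \ref{sec:classical} and \ref{sec:kripke} collect what we need about bases and Kripke models. Section \ref{sec:modal} defines the modal semantics and proves the truth lemma, and Section \ref{sec:main} proves the theorem. Section \ref{sec:printed}, on which that proof does not depend, justifies the two corrections.

\section{Classical Base-extension Semantics}
\label{sec:classical}

Fix a countably infinite set $\At$ of atoms. Only the atomic layer of the classical semantics is needed at this point. The clauses for the connectives appear in Definition \ref{def:validity}.

\begin{definition}
A \emph{base rule} $L\Rightarrow p$ consists of a finite set $L\subseteq\At$ and an atom $p$. A set $x\subseteq\At$ is \emph{closed} under this rule if $L\subseteq x$ implies $p\in x$. A \emph{base} $\bB$ is a set of base rules, and $\overline{\bB}$ is the least set of atoms closed under all of them. The base is \emph{consistent} if $\overline{\bB}\neq\At$, and \emph{maximally-consistent} if it is maximal under inclusion among consistent bases.
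\end{definition}

\begin{definition}
A \emph{valuation} is a proper subset of $\At$, and $X$ is the set of valuations. We write $[\bB]$ for the set of valuations closed under $\bB$, and $\bB_x$ for the set of all rules under which the valuation $x$ is closed.
\end{definition}

Directly from the definition,
\begin{equation}
\label{eq:galois}
x\in[\bB]\ \text{ iff }\ \bB\subseteq\bB_x,
\qquad\text{and}\qquad
\bB\subseteq\bC\ \text{ implies }\ [\bC]\subseteq[\bB].
\end{equation}

\begin{lemma}
\label{lem:bases}
For every base $\bB$ and valuation $x$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item if $\bB$ is consistent, $\overline{\bB}$ is the least element of $[\bB]$, and otherwise $[\bB]=\emptyset$;
\item $[\bB_x]=\{x\}$;
\item $\bB$ is maximally-consistent iff $\bB=\bB_y$ for some $y\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the definition of $\overline{\bB}$.

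For (ii), clearly $x\in[\bB_x]$. Let $y\in[\bB_x]$. For each $p\in x$, the rule $\emptyset\Rightarrow p$ is in $\bB_x$, so $x\subseteq y$. If there were some $q\in y\setminus x$, then $\bB_x$ would contain $\{q\}\Rightarrow r$ for every atom $r$, giving $y=\At$. So $y=x$.

For (iii), by (i) and \eqref{eq:galois}, the consistent bases are exactly the subsets of the bases $\bB_y$. By (ii) and \eqref{eq:galois}, $\bB_y\subseteq\bB_z$ only if $y=z$. So the bases $\bB_y$ are exactly the maximal ones.
\qed
\end{proof}

\section{Kripke Semantics and Hilbert System for Modal Logic}
\label{sec:kripke}

Formulas are given by
\[
\phi::=p\mid\bot\mid\phi\to\phi\mid\square\phi,
\]
with $\neg\phi$ abbreviating $\phi\to\bot$ and $\lozenge\phi$ abbreviating $\neg\square\neg\phi$. Throughout, $\gamma$ is one of $K$, $KT$, $K4$, and $S4$.

\begin{definition}
The Hilbert system for $K$ extends classical propositional logic, with modus ponens, by the schema $\square(\phi\to\psi)\to(\square\phi\to\square\psi)$ and the rule of necessitation. The system $KT$ adds $\square\phi\to\phi$, the system $K4$ adds $\square\phi\to\square\square\phi$, and $S4$ adds both. The \emph{frame conditions} are none for $K$, reflexivity for $KT$, transitivity for $K4$, and both for $S4$.
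\end{definition}

\begin{definition}
A \emph{model} $\langle W,R,V\rangle$ consists of a set of worlds $W$, a binary relation $R$ on $W$, and a set $V(p)\subseteq W$ for each atom $p$. Put $R(w)=\{v: Rwv\}$. The set $\tr{\phi}$ of worlds at which $\phi$ is true is given by
\begin{align*}
\tr{p}&=V(p), & \tr{\phi\to\psi}&=(W\setminus\tr{\phi})\cup\tr{\psi},\\
\tr{\bot}&=\emptyset, & \tr{\square\phi}&=\{w: R(w)\subseteq\tr{\phi}\}.
\end{align*}
A \emph{$\gamma$-model} is one whose relation meets the frame conditions of $\gamma$.
\end{definition}

We use the following textbook result \cite[Sections 4.1--4.3]{Blackburn2001}.

\begin{theorem}
\label{thm:kripke}
Every theorem of $\gamma$ is true at every world of every $\gamma$-model. Moreover, there is a $\gamma$-model $\langle W^c,R^c,V^c\rangle$, the canonical model, in which every non-theorem of $\gamma$ is false at some world. Its worlds are the maximal $\gamma$-consistent sets of formulas, and $V^c(p)=\{\Gamma\in W^c: p\in\Gamma\}$.
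\end{theorem}

\section{Proof-theoretic Semantics for Modal Logic}
\label{sec:modal}

As in \cite{EP}, we write $\fR$ for a relation between bases and $R$ for one between worlds.

\begin{definition}
\label{def:relation}
A relation $\fR$ on bases is a \emph{modal relation} if:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item every inconsistent base has a successor, and all its successors are inconsistent;
\item all successors of a consistent base are consistent;
\item if $\bB$ is consistent and $\fR\bB\bC$, then $\fR\bD\bC$ for some maximally-consistent $\bD\supseteq\bB$;
\item if $\bB$ is consistent and $\fR\bB\bC$, then $\fR\bD\bC$ for all $\bD\subseteq\bB$.
\end{enumerate}
It is a \emph{$\gamma$-modal relation} if it also meets the frame conditions of $\gamma$.
\end{definition}

The two corrections are in (c) and (d). The printed form of (c) asks only that a non-maximal $\bB$ have some proper extension $\bD$ with $\fR\bD\bC$. However, the proofs of Lemma 8 and of the second lemma of Appendix A in \cite{EP} use it to reach a maximally-consistent extension. The printed form of (d) omits the hypothesis of consistency. However, the relation built in the proof of \cite[Theorem 4]{EP} is closed downwards only from consistent bases. The clauses for validity are unchanged.

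\begin{definition}
\label{def:validity}
Validity at a base $\bB$, given a relation $\fR$, is defined by
\[
\begin{array}{l@{\quad}c@{\quad}l}
\Vdash_{\bB,\fR}p & \text{iff} & p\in\overline{\bB}\\
\Vdash_{\bB,\fR}\bot & \text{iff} & \Vdash_{\bB,\fR}p\text{ for every atom }p\\
\Vdash_{\bB,\fR}\phi\to\psi & \text{iff} & \text{for all }\bC\supseteq\bB,\text{ if }\Vdash_{\bC,\fR}\phi\text{ then }\Vdash_{\bC,\fR}\psi\\
\Vdash_{\bB,\fR}\square\phi & \text{iff} & \text{for all }\bC\supseteq\bB\text{ and all }\bD\text{ with }\fR\bC\bD,\ \Vdash_{\bD,\fR}\phi.
\end{array}
\]
A formula is \emph{$\gamma$-valid} if it holds at every base, given any $\gamma$-modal relation.
\end{definition}

Any relation $R$ on $X$ determines a model $\langle X,R\rangle$, in which an atom $p$ is true at $x$ iff $p\in x$. A relation $\fR$ on bases \emph{induces} the relation $R_\fR$ on $X$ defined by
\[
R_\fR(x)=\bigcup\{[\bC]:\fR\bB_x\bC\}.
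\]
The induced model determines what holds at every base.

\begin{lemma}[Truth]
\label{lem:truth}
Let $\fR$ be a modal relation, and compute truth sets in $\langle X,R_\fR\rangle$. For all $\bB$ and $\phi$,
\[
\Vdash_{\bB,\fR}\phi\quad\text{iff}\quad[\bB]\subseteq\tr{\phi}.
\]
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all bases at once. The cases of atoms and $\bot$ are Lemma \ref{lem:bases}(i).

Let $\phi=\psi\to\chi$. By the induction hypothesis, $\Vdash_{\bB,\fR}\phi$ says that
\[
[\bC]\subseteq\tr{\psi}\ \text{ implies }\ [\bC]\subseteq\tr{\chi},\quad\text{for all }\bC\supseteq\bB.
\]
If this holds and $x\in[\bB]$, take $\bC=\bB_x$. As $[\bB_x]=\{x\}$, we get $x\in\tr{\phi}$. Conversely, suppose $[\bB]\subseteq\tr{\phi}$. If $\bC\supseteq\bB$ and $[\bC]\subseteq\tr{\psi}$, then $[\bC]\subseteq\tr{\phi}\cap\tr{\psi}\subseteq\tr{\chi}$.

Let $\phi=\square\psi$. By the induction hypothesis, $\Vdash_{\bB,\fR}\phi$ says that
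\[
[\bD]\subseteq\tr{\psi}\quad\text{whenever }\bC\supseteq\bB\text{ and }\fR\bC\bD.
\]
If this holds and $x\in[\bB]$, taking $\bC=\bB_x$ gives $R_\fR(x)\subseteq\tr{\psi}$, that is, $x\in\tr{\phi}$. Conversely, suppose $[\bB]\subseteq\tr{\phi}$, and let $\bC\supseteq\bB$ and $\fR\bC\bD$. If $\bC$ is inconsistent, then $[\bD]=\emptyset$ by (a). Otherwise, (c) and Lemma \ref{lem:bases}(iii) give some $x\in[\bC]\subseteq[\bB]$ with $\fR\bB_x\bD$. Then $[\bD]\subseteq R_\fR(x)\subseteq\tr{\psi}$.
\qed
\end{proof}

\section{Soundness and Completeness}
\label{sec:main}

We can now prove the theorem of Eckhardt and Pym.

\begin{theorem}
\label{thm:main}
Let $\gamma$ be $K$, $KT$, $K4$, or $S4$, and let modal relations be as in Definition \ref{def:relation}. For every formula $\phi$, these statements are equivalent:
\begin{enumerate}
\item $\phi$ is $\gamma$-valid in base-extension semantics;
\item $\phi$ is true at every world of every $\gamma$-model;
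\item $\phi$ is a theorem of the Hilbert system for $\gamma$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:kripke} gives the step from 3 to 2. We prove the steps from 2 to 1 and from 1 to 3. In the terminology of \cite{EP,Makinson2014}, these are the completeness and the soundness of the semantics, respectively.

\begin{theorem}[Completeness]
\label{thm:complete}
If $\phi$ is true at every world of every $\gamma$-model, then $\phi$ is $\gamma$-valid.
\end{theorem}

\begin{proof}
Let $\fR$ be a $\gamma$-modal relation. By Lemma \ref{lem:truth}, it suffices to show that $\langle X,R_\fR\rangle$ is a $\gamma$-model.

If $\fR$ is reflexive, then $\fR\bB_x\bB_x$, so $x\in R_\fR(x)$. Suppose that $\fR$ is transitive, $y\in R_\fR(x)$, and $z\in R_\fR(y)$. Choose $\bC$ and $\bD$ with $\fR\bB_x\bC$, $y\in[\bC]$, $\fR\bB_y\bD$, and $z\in[\bD]$. As $\bC\subseteq\bB_y$, condition (d) gives $\fR\bC\bD$. Hence $\fR\bB_x\bD$, and $z\in R_\fR(x)$.
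\qed
\end{proof}

Soundness takes three steps. We move the canonical model into $X$, lift its relation to bases, and check that the lifted relation induces the one we started from.

\begin{theorem}[Soundness]
\label{thm:sound}
If $\phi$ is $\gamma$-valid, then $\phi$ is a theorem of $\gamma$.
\end{theorem}

\begin{proof}
Suppose that $\phi$ is not a theorem of $\gamma$.

\smallskip\noindent\emph{Step 1: a countermodel on $X$.}
There are countably many formulas, and infinitely many atoms do not occur in $\phi$. So there is an injection $f$ from formulas to atoms that fixes the atoms of $\phi$. Let $W=\{f(\Gamma):\Gamma\in W^c\}$, where $f(\Gamma)$ is the image of $\Gamma$. Each $f(\Gamma)$ omits $f(\bot)$, so $W\subseteq X$. No maximal consistent set properly contains another, so $W$ is an antichain under inclusion. Define $R$ on $X$ by
\[
R(f(\Gamma))=\{f(\Delta):R^c\Gamma\Delta\}\ \text{ for }\Gamma\in W^c,
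\qquad
R(x)=X\ \text{ for }x\notin W.
\]
Points of $W$ see only points of $W$, and all other points see everything. So $R$ is reflexive if $R^c$ is, and transitive if $R^c$ is. For an atom $p$ of $\phi$, we have $p\in f(\Gamma)$ iff $p\in\Gamma$. Thus $W$ is closed under $R$ and is, as far as these atoms are concerned, a copy of the canonical model. By Theorem \ref{thm:kripke}, $\phi$ is false in $\langle X,R\rangle$ at some $w\in W$.

\smallskip\noindent\emph{Step 2: a $\gamma$-modal relation.}
Let $\fR\bB\bC$ hold iff both bases are inconsistent, or both are consistent and
\begin{equation}
\label{eq:lift}
[\bC]\subseteq R(x)\quad\text{for some }x\in[\bB].
\end{equation}
Call such an $x$ a \emph{witness}. Conditions (a) and (b) are immediate. A witness $x$ for $\fR\bB\bC$ also witnesses $\fR\bB_x\bC$, and $\fR\bD\bC$ for every $\bD\subseteq\bB$. This gives (c) and (d). The frame conditions need checking only on consistent bases.

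Suppose that $R$ is transitive, $x$ witnesses $\fR\bB\bC$, and $y$ witnesses $\fR\bC\bD$. Then $y\in[\bC]\subseteq R(x)$, so $[\bD]\subseteq R(y)\subseteq R(x)$. Hence $x$ witnesses $\fR\bB\bD$.

Suppose that $R$ is reflexive and $\bB$ is consistent. Any $x\in[\bB]\setminus W$ witnesses $\fR\bB\bB$, because $R(x)=X$. If there is no such point, then $[\bB]$ is an antichain, and it has a least element $x$ by Lemma \ref{lem:bases}(i). So $[\bB]=\{x\}\subseteq R(x)$, and again $\fR\bB\bB$.

\smallskip\noindent\emph{Step 3: $\fR$ induces $R$.}
Since $[\bB_x]=\{x\}$, we have $\fR\bB_x\bC$ iff $\emptyset\neq[\bC]\subseteq R(x)$. So $R_\fR(x)\subseteq R(x)$, and taking $\bC=\bB_y$ for $y\in R(x)$ gives equality. By Lemma \ref{lem:truth} and Step 1, $\nVdash_{\bB_w,\fR}\phi$. Hence $\phi$ is not $\gamma$-valid.
\qed
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Failure for the Printed Conditions}
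\label{sec:printed}

It remains to justify Definition \ref{def:relation}. In place of our (c) and (d), the conditions printed in \cite[Definition 11]{EP} amount to the following:
\begin{enumerate}[leftmargin=2.5em]
\item[(c$_0$)] if $\bB$ is consistent but not maximally-consistent and $\fR\bB\bC$, then $\fR\bD\bC$ for some $\bD\supsetneq\bB$;
\item[(d$_0$)] if $\fR\bB\bC$, then $\fR\bD\bC$ for all $\bD\subseteq\bB$.
\end{enumerate}

\begin{lemma}
\label{lem:printed}
The printed conditions have these consequences.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item No relation satisfies (a), (b), and (d$_0$).
\item There is a reflexive and transitive relation satisfying (a), (b), (c$_0$), and (d) under which $\neg\neg\square p\to\square p$ fails at some base.
\end{enumerate}
So, for each of the four logics, Theorem \ref{thm:main} becomes false if either or both of (c) and (d) are replaced by their printed forms.
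\end{lemma}

\begin{proof}
For (i), the base of all rules has an inconsistent successor $\bC$ by (a). Then (d$_0$) gives $\fR\emptyset\bC$, contradicting (b). Under (d$_0$), therefore, even $\bot$ is vacuously valid.

For (ii), let $U$ be the set of infinite bases $\bB$ with $p\in\overline{\bB}$. Let $\fR\bB\bC$ hold iff both bases are inconsistent, or both are consistent and $\bB\in U$ implies $\bC\in U$. This relation is reflexive and transitive and satisfies (a) and (b). It satisfies (d) because $U$ is closed under extension. For (c$_0$), let $\bB$ be consistent but not maximal, put $x=\overline{\bB}$, and add to $\bB$ one rule from $\bB_x\setminus\bB$. This changes neither the closure of the base nor whether it is infinite, so the successors stay the same.

Every base in $U$ supports $\square p$, since all successors of its extensions are inconsistent or lie in $U$. Let $\bA=\{\emptyset\Rightarrow p\}$. Any consistent $\bC\supseteq\bA$ has a consistent extension in $U$, obtained by adding all rules $\{q\}\Rightarrow q$. So no such $\bC$ supports $\neg\square p$, which means that $\Vdash_{\bA,\fR}\neg\neg\square p$. But $\bA\notin U$, so $\fR\bA\emptyset$, and hence $\nVdash_{\bA,\fR}\square p$.
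\qed
\end{proof}

One might prefer to repair (c$_0$) by a condition weaker than (c). Any successful repair must validate $\neg\neg\square\psi\to\square\psi$, and this is all that our proof needs.

\begin{lemma}
Theorem \ref{thm:main} remains true if (c) is replaced by any weaker condition under which every formula $\neg\neg\square\psi\to\square\psi$ is $\gamma$-valid.
\end{lemma}

\begin{proof}
The relation constructed for Theorem \ref{thm:sound} is still admitted. Theorem \ref{thm:complete} depends on (c) only in the last step of Lemma \ref{lem:truth}, where $\Vdash_{\bB,\fR}\square\psi$ is derived from $[\bB]\subseteq\tr{\square\psi}$. There we can argue as follows. Let $x\in[\bB]$. Each successor $\bD$ of $\bB_x$ has $[\bD]\subseteq R_\fR(x)\subseteq\tr{\psi}$, and proper extensions of $\bB_x$ have only inconsistent successors. So $\bB_x$ supports $\square\psi$, by the induction hypothesis. Every consistent extension of $\bB$ is contained in such a $\bB_x$, and so does not support $\neg\square\psi$. Thus $\bB$ supports $\neg\neg\square\psi$, and therefore $\square\psi$.
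\qed
\end{proof}

\section{Conclusion}

With conditions (c) and (d) stated as they are used, a modal relation on bases determines a Kripke model on valuations, and a base supports what is true at all of its valuations. The theorem of Eckhardt and Pym for $K$, $KT$, $K4$, and $S4$ follows from this fact and the lifting \eqref{eq:lift}. We have not treated euclidean logics. It would be natural to ask whether the same method shortens the proofs for the different class of relations used for $S5$ in \cite{EPS5}.

\begin{thebibliography}{8}

\bibitem{Blackburn2001}
P. Blackburn, M. de Rijke, and Y. Venema.
\newblock \emph{Modal Logic}.
\newblock Cambridge University Press, 2001.

\bibitem{BP}
Y. Buzoku and D. J. Pym.
\newblock Base-extension semantics for intuitionistic modal logics.
\newblock arXiv:2507.06834, 2025.

\bibitem{EP}
T. Eckhardt and D. J. Pym.
\newblock Base-extension semantics for modal logic.
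\newblock arXiv:2401.13597, 2024.

\bibitem{EPS5}
T. Eckhardt and D. J. Pym.
\newblock Base-extension semantics for S5 modal logic.
\newblock arXiv:2403.19431, 2024.

\bibitem{Holliday}
W. H. Holliday.
\newblock Possibility frames and forcing for modal logic.
\newblock arXiv:2501.11768, 2025.

\bibitem{Makinson2014}
D. Makinson.
\newblock On an inferential semantics for classical logic.
\newblock \emph{Logic Journal of the IGPL}, 22(1):147--154, 2014.

\bibitem{Sandqvist2009}
T. Sandqvist.
\newblock Classical logic without bivalence.
\newblock \emph{Analysis}, 69(2):211--218, 2009.

\bibitem{Sandqvist2015}
T. Sandqvist.
\newblock Base-extension semantics for intuitionistic sentential logic.
\newblock \emph{Logic Journal of the IGPL}, 23(5):719--731, 2015.

\end{thebibliography}

\end{document}
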